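\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage[a4paper,total={6.15in,10in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{The Least Possible Bias in Analytic Finite Mixtures: Sample-Size Thresholds and an Application to Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimates of finite mixtures can be severely biased when the components overlap. This paper determines how much of the bias can be removed. Consider $N$ independent draws from a mixture with a known number of components, taken from an analytic, strongly identifiable one-parameter family on a compact interval. Normal location and Poisson mixtures are examples. Under an envelope condition, I show that the least worst-case bias near a parameter $\xi$ is of order $\exp\{-N/N^*(\xi)\}$, up to constant factors in the exponent. Errors are measured relative to the mixing weights and to the gaps between components, and the minimum is over all estimators with bounded mean squared error. The threshold $N^*(\xi)$ is explicit, and the bounds are uniform as components merge or weights vanish. An asymptotically efficient estimator attains the exponent, up to a constant factor, without covariates or knowledge of $\xi$. For regular mixtures of multiparameter exponential families, the least bias is again exponentially small, and no label-specific parameter has an unbiased estimator. For $G$ normal components with unknown variances that merge at scale $\varepsilon$ in a nondegenerate way, the local threshold is of order $\varepsilon^{-(6G-2)}$. Finally, in a panel of $n$ units that each follow their own one-parameter mixture near $\xi$, a number of periods of order $N^*(\xi)\log n$ is necessary and sufficient for root-$n$ estimation of the average parameters.
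\end{abstract}

\section{Introduction}

Finite mixtures are a standard way of modeling unobserved heterogeneity, and they are usually estimated by maximum likelihood. Langevin (2026) documents that the maximum likelihood estimator (MLE) can remain heavily biased with ten thousand observations. His simulations suggest that the bias falls only after the sample size passes a threshold $N^*$ that increases with the overlap between components. He leaves open how $N^*$ depends on the true parameters, and he notes that it is unclear how conventional bias corrections should be applied to mixtures. His remedy is to classify the observations with a growing number of covariates, aiming at the $O(N^{-1})$ bias of the MLE with known group memberships.

These findings raise a question that does not concern any particular estimator. With $N$ unlabeled observations, how small can the bias be made? The answer separates the bias that is due to the MLE from the bias that is due to the model.

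The contributions of the paper are threefold. First, I find the least possible bias for mixtures of one-parameter families. For weights $\pi_g$ and component parameters $\theta_g$, let
\begin{equation}\label{eq:Nstar}
N^*(\xi):=\max_{1\le g\le G}\Big\{\pi_g\,\min_{j\ne g}|\theta_g-\theta_j|\prod_{j\ne g}(\theta_g-\theta_j)^2\Big\}^{-2}.
\end{equation}
Under the analyticity, envelope and identifiability conditions of Assumption 1, the least worst-case relative bias near $\xi$ lies between
\[
c\exp\{-CN/N^*(\xi)\}\qquad\text{and}\qquad C\exp\{-cN/N^*(\xi)\}.
\]
The minimum is over all estimators with bounded relative mean squared error, and the constants depend on neither $N$ nor $\xi$. Below the threshold, the worst-case bias of every such estimator is a fixed fraction of a gap or of a weight. Above it, the bias can be made to fall exponentially fast, and no faster.

The lower bound comes from label switching. The expectation of an estimator is a single-valued analytic function of the distribution, whereas the parameters of a given component are not. I construct a complex path, statistically close to the truth, along which a component exchanges its label or one of its parameters diverges. An estimator with too little bias at real parameter values would have to reproduce this behavior, which is impossible.

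Second, I construct one estimator whose bias is at most $C\exp\{-cN/N^*(\xi)\}$ at every $\xi$ and which is asymptotically efficient. It uses no covariates and classifies no observation. The exponential rate, and its optimality, extend to mixtures of multiparameter exponential families on compact sets where the model is identified with nonsingular information. For normal mixtures with unknown and unequal variances, I also find the order of the local threshold as the components merge in a nondegenerate way.

Third, I show that these exponentially small terms decide what can be learned from panel data. Suppose that each of $n$ units has its own one-parameter mixture near $\xi$ and draws a new latent state in each of $T$ periods. The average parameters can be estimated at the root-$n$ rate if $T\ge CN^*\log n$. If $T\le cN^*\log n$, every procedure is polynomially slower.

Section 2 reviews earlier work. Section 3 contains the results for a single sample, Section 4 applies them to panel data, and Section 5 concludes. The proofs are in Appendix A.

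\section{Related Literature}

\textbf{Finite Mixtures with Overlapping Components.} The known sharp results concern risk. Following Chen (1995), Heinrich and Kahn (2018) and Wu and Yang (2020) obtained the minimax rate $N^{-1/(4G-2)}$ for one-parameter mixtures. Hardt and Price (2015) treated two normal components with unknown variances, and Nguyen et al.\ (2026) give rates for the MLE that depend on the geometry of the separation. The exponent $2G-1$ in \eqref{eq:Nstar} also governs the super-resolution of clustered point sources (Batenkov et al., 2021). It is therefore not new that a sample of about this size is needed to resolve the components. A risk bound, however, does not say how the error can be divided between bias and variance.

Two of my tools come from this literature. The comparison of moments with statistical distances through divided differences follows Wu and Yang (2020) and Doss et al.\ (2023). The curve used in the lower bound is the complexification of a Prony curve (Goldman et al., 2018), written as a rank-one matrix perturbation in the manner of Golub (1973).

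\medskip\noindent
\textbf{Bias Reduction.} The correction of Firth (1993) and the iterated bootstrap of Hall and Martin (1988) remove a fixed number of terms from the expansion of the bias in powers of $N^{-1}$. The estimator below expands the parameter around a pilot estimate and estimates each term by a $U$-statistic. This device is known from higher-order influence functions (Robins et al., 2008) and Taylor series corrections (Jiao and Han, 2020). Polynomials of growing degree are also familiar in functional estimation (Cai and Low, 2011). What is added here is a choice of degree that adapts to the overlap, with a proof that the resulting exponent has the optimal order.

On the negative side, Doss and Sethuraman (1989) show that reducing the bias to zero makes the variance diverge when no unbiased estimator exists. Liu and Brown (1993) and Hirano and Porter (2015) rule out well-behaved unbiased estimators when the parameter space contains or approaches a singularity. Derumigny and Schmidt-Hieber (2023) derive bias--variance trade-offs by comparing real parameter values. The lower bounds below hold on neighborhoods that contain no singular point, and they remain informative when the parameter is estimated precisely. I know of no earlier rate for the least bias of mixture parameters.

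\medskip\noindent
\textbf{Latent Heterogeneity in Panel Data.} Grouped fixed effects (Bonhomme and Manresa, 2015) keep memberships constant over time. With unit-specific parameters, corrections of fixed order (Hahn and Newey, 2004; Dhaene and Jochmans, 2015) require $T$ to grow like a power of $n$. Errors that fall exponentially in $T$ have been proved or conjectured in particular discrete choice models (Chernozhukov et al., 2013; Dhaene and Weidner, 2023). Section 4 gives matching necessary and sufficient conditions for mixtures. The step from a bias bound to a bound for all panel procedures uses the duality idea of Polyanskiy and Wu (2019).

\section{The Least Possible Bias in Finite Mixtures}

Section 3.1 sets out the notation. Section 3.2 states the main result, and Section 3.3 describes the estimator. Section 3.4 considers components with several parameters.

\subsection{General Setup and Notation}

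Let $y_1,\dots,y_N$, with $N\ge2$, be independent draws from the density
\[
f(y|\xi)=\sum_{g=1}^G\pi_gf(y|\theta_g),\qquad \xi=(\pi,\theta),
\]
with respect to a measure $\upsilon$. The number of components $G\ge2$ is known. Except in Section 3.4, $y$ and $\theta_g$ are scalars and $\theta_g$ lies in a compact interval $\Theta$ of length $|\Theta|$. The parameter space $\Xi$ consists of all $\xi$ with $\theta_1<\dots<\theta_G$ and positive weights that sum to one. No lower bound is placed on the weights or the gaps.

\begin{assumption}
Let $\cD\subset\C$ be an open disc centered at the midpoint of $\Theta$, with radius $R\ge R_0|\Theta|$. The constant $R_0$ depends only on $G$ and is fixed in Appendix A.1.
\begin{enumerate}[label=(\roman*)]
\item For each $y$, the function $\theta\mapsto f(y|\theta)$ extends holomorphically to $\cD$. The envelopes $\bar f(y):=\sup_{\cD}|f(y|\theta)|$ and $\underline f(y):=\inf_\Theta f(y|\theta)$ satisfy $\underline f>0$ and $\int\bar f^{\,3}/\underline f^{\,2}\,d\upsilon<\infty$.
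\item For distinct $\theta_1,\dots,\theta_J\in\Theta$ and positive integers with $k_1+\dots+k_J=2G$, the functions $\partial_\theta^kf(\cdot|\theta_j)$, $0\le k<k_j$, are linearly independent in $L^1(\upsilon)$.
\end{enumerate}
\end{assumption}

Assumption 1(ii) is a strong identifiability condition. It holds in every one-parameter exponential family with at least $2G$ support points, since an exponential polynomial with $2G$ coefficients has at most $2G-1$ real zeros.

Assumption 1(i) holds for normal components with known variance on any compact $\Theta$, and for Poisson components on any compact $\Theta\subset(0,\infty)$. In both cases the envelopes are within a factor $Ce^{C|y|}$ of a member of the family. For exponential components parametrized by their rate, it holds when the midpoint of $\Theta$ exceeds $3R+|\Theta|$, that is, on short enough intervals.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $G$, the family, $\Theta$ and $\cD$. Define
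\[
d_g:=\min_{j\ne g}|\theta_g-\theta_j|,\qquad D_g:=\prod_{j\ne g}|\theta_g-\theta_j|,\qquad \rho_g:=\pi_gd_gD_g^2,\qquad \rho(\xi):=\min_g\rho_g,
\]
so that $N^*(\xi)=\rho(\xi)^{-2}$. The Euclidean norm is $|\cdot|$. An error in $\theta_g$ is large when it is comparable to the gap $d_g$, so I also use the relative norm and neighborhood
\[
\|\xi'-\xi\|_\xi:=\max_g\max\Big\{\frac{|\pi_g'-\pi_g|}{\pi_g},\frac{|\theta_g'-\theta_g|}{d_g}\Big\},\qquad
\cU(\xi):=\Big\{\xi':\sum_g\pi'_g=1,\ \|\xi'-\xi\|_\xi\le\tfrac14\Big\}.
\]
On $\cU(\xi)$ the components keep their order, and $N^*$ changes by a bounded factor. A constant estimator is unbiased at one point, so bias has to be evaluated over such a neighborhood.

\begin{definition}
For $V\ge1$, the least possible bias near $\xi^0$ is
\[
B_N(\xi^0,V):=\inf_{\hat\xi}\ \sup_{\xi\in\cU(\xi^0)}\big\|\E_\xi[\hat\xi]-\xi\big\|_{\xi^0},
\]
where the infimum is over all $\R^{2G}$-valued statistics with $\sup_{\xi\in\cU(\xi^0)}\E_\xi\|\hat\xi-\xi\|_{\xi^0}^2\le V$.
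\end{definition}

\subsection{The Sample-Size Threshold}

\begin{theorem}\label{th:main}
Let Assumption 1 hold. For every $N\ge2$, $V\ge1$ and $\xi^0$ with $\cU(\xi^0)\subset\Xi$,
\[
c\,V^{-C}\exp\Big\{-\frac{CN}{N^*(\xi^0)}\Big\}\ \le\ B_N(\xi^0,V)\ \le\ C\exp\Big\{-\frac{cN}{N^*(\xi^0)}\Big\}.
\]
The lower bound remains valid if the mean squared error is restricted only at $\xi^0$.
\end{theorem}

When $N\le N^*$, an estimator must therefore have a large bias or a large variance on the scale of the gaps and weights. When $N\ge N^*$, even a mean squared error as large as $\exp(N/N^*)$ improves the exponent by no more than a constant factor.

\begin{example}[Mixture of normal distributions]
For two unit-variance normal components whose means differ by $\eta$,
\[
N^*=\frac{1}{\min(\pi_1,\pi_2)^2\,\eta^6}.
\]
For $G$ components with equal weights and spacing $\eta$, $N^*$ is of order $\eta^{-(4G-2)}$. Formula \eqref{eq:Nstar} also covers nested clusters and weights of different orders.
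\end{example}

\noindent\textbf{Remark 1.} Let $\mathcal I(\xi)$ be the information matrix. Lemma S.3(i) implies that $N^*(\xi)$ is within constant factors of $\max_g[\mathcal I(\xi)^{-1}]_{\theta_g\theta_g}/d_g^2$. The threshold is thus the sample size at which the usual confidence intervals of adjacent components stop overlapping. The best exponent is, up to a constant, the smallest squared ratio of a gap to a standard error.

\medskip\noindent\textbf{Remark 2.} The theorem also limits corrections of fixed order. Suppose that estimators satisfying the restriction in Definition 1 have worst-case bias at most $AN^{-k}$ for all $N\ge N^*$. Taking $N=\lceil kN^*\rceil+1$ gives $A\ge cV^{-C}(ckN^*)^k$. The constant in an $O(N^{-k})$ remainder must grow at least like $(N^*)^k$, whatever the method.

\subsection{Bias-Reduced Estimation}

Let $\varphi_\xi(y)$ be the efficient influence function, that is, the inverse information times the score. I write it with $2G$ coordinates, of which the $G$ weight coordinates sum to zero. For a fixed $\tilde\xi$, the map $\xi\mapsto\E_\xi[\varphi_{\tilde\xi}(y)]$ vanishes at $\tilde\xi$, and its derivative there is the identity. Its local inverse is a power series. The first term gives the usual one-step estimator. Algorithm 1 keeps a number of terms proportional to $N/N^*$.

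\medskip\noindent\textbf{Algorithm 1.} Fix a set $\cK\subset\Xi$ known to contain the true parameter, and a constant $\kappa>0$. Split the sample into two parts of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$.
\begin{enumerate}
\item \emph{The pilot step.} Choose $\tilde\xi\in\cK$ that minimizes, to within $N^{-1/2}$, the Kolmogorov distance to the empirical distribution of the first part. Set $K=\lfloor\kappa N/N^*(\tilde\xi)\rfloor$.
\item \emph{The inversion step.} Expand the local inverse of $m=\E_\xi[\varphi_{\tilde\xi}(y)]$ as
\[
\xi=\tilde\xi+\sum_{k\ge1}A_k(m,\dots,m),
\]
where $A_k$ is symmetric and $k$-linear.
\item \emph{The correction step.} With the $N_2$ observations of the second part, compute
\[
\tilde\xi+\sum_{k=1}^K\binom{N_2}{k}^{-1}\sum_{i_1<\dots<i_k}A_k\big(\varphi_{\tilde\xi}(y_{i_1}),\dots,\varphi_{\tilde\xi}(y_{i_k})\big).
\]
\item Exchange the two parts and repeat. Let $\hat\xi$ be the average of the two results, weighted by the sample sizes of their correction steps.
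\end{enumerate}

Let $\Lambda_\xi$ be the diagonal matrix that multiplies the coordinate $\pi_g$ by $\rho_g/\pi_g$ and the coordinate $\theta_g$ by $\rho_g/d_g$.

\begin{theorem}\label{th:est}
Let Assumption 1 hold, let $\kappa$ be a sufficiently small constant, and take $\cK=\Xi$. For every $N\ge2$ and every $\xi\in\Xi$,
\begin{equation}\label{eq:upper}
\big|\E_\xi[\hat\xi]-\xi\big|\le Ce^{-cN/N^*(\xi)},\qquad \E_\xi|\hat\xi-\xi|^2\le\frac{C}{1+N/N^*(\xi)}.
\end{equation}
Along every sequence of parameters with $N/N^*(\xi)\to\infty$,
\begin{equation}\label{eq:eff}
\sqrt N\,\Lambda_\xi\Big(\hat\xi-\xi-\frac1N\sum_{i=1}^N\varphi_\xi(y_i)\Big)\xrightarrow{p}0.
\end{equation}
If instead $\cK=\cU(\xi^0)\subset\Xi$, then \eqref{eq:upper} holds on $\cK$ in the norm $\|\cdot\|_{\xi^0}$.
\end{theorem}

At a fixed $\xi$, \eqref{eq:eff} says that $\hat\xi$ has the same limiting distribution as an efficient MLE. All terms of the bias expansion in powers of $N^{-1}$ are removed at no first-order cost in variance.

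\medskip\noindent\textbf{Remark 3.} The correction step does not require an enumeration of subsets. The sums are obtained from the coefficients of degree at most $K$ of $\prod_i(1+u^\top\varphi_{\tilde\xi}(y_i))$, a polynomial in $u$. Given the $A_k$, the cost is polynomial in $N$ for fixed $G$. As with other additive corrections, $\hat\xi$ can fall outside $\Xi$.

\subsection{Components with Several Parameters}

Now let $y\in\R^p$, and let $f(y|\theta)$ be a minimal exponential family with an open natural parameter space. The vector $\theta$ can be any analytic reparametrization with an analytic inverse. This includes multivariate normal components with unknown means and covariance matrices. The weights are positive, and no order is imposed on the labels.

\begin{theorem}\label{th:gen}
For such a family, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Let $\cK$ be a compact set on which $\xi\mapsto f(\cdot|\xi)$ is injective and $\mathcal I(\xi)$ is nonsingular. Then Algorithm 1, with $N^*$ replaced by $1$ and $\kappa$ small enough, is asymptotically efficient and has bias at most $Ce^{-cN}$ on $\cK$. The constants depend on $\cK$.
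\item Let $\psi(\xi)$ be a real-analytic function whose value at $\xi^0$ changes when two labels are exchanged, and let $\cU$ be any neighborhood of $\xi^0$. If $V\ge1$ and $\E_{\xi^0}|\hat\psi|\le V$, then
\[
\sup_{\xi\in\cU}\big|\E_\xi[\hat\psi]-\psi(\xi)\big|\ge c\,V^{-C}e^{-CN}.
\]
The constants depend on $\psi$, $\xi^0$ and $\cU$.
\end{enumerate}
\end{theorem}

If an analytic $\psi$ is not invariant to relabeling, every open set contains a point $\xi^0$ as in (ii). Hence no mixing weight, component mean or component variance has an unbiased estimator on any open set, at any sample size. Restricting the parameter space by an ordering of the labels does not help.

\medskip\noindent\textbf{Remark 4.} Theorem \ref{th:gen} clarifies what covariates contribute. Let the outcome and one covariate be jointly normal within groups. Let $\cK$ be a compact set on which the covariate means are strictly ordered, while the outcome parameters may coincide. The conditions of (i) hold by Yakowitz and Spragins (1968) and Ho and Nguyen (2016). The bias is then at most $Ce^{-cN}$ however much the outcome densities overlap. One informative covariate is enough for this purpose, even though it does not allow consistent classification.

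\medskip
The constants in Theorem \ref{th:gen} do not show the effect of overlap. The next result does so for univariate normal components with unknown and unequal variances. Write the means as $\varepsilon a_g$ and the variances as $1+\varepsilon^2b_g$. The shape $z=(\pi,a,b)$ has $3G-1$ free coordinates. Define polynomials $m_k$ by
\[
\sum_g\pi_g\exp(a_gt+b_gt^2/2)=\sum_{k\ge0}m_k(z)\,t^k/k!.
\]
Call a real shape with positive weights \emph{nondegenerate} if the Jacobian of $(m_1,\dots,m_{3G-1})$ is nonsingular there. Almost every shape is nondegenerate (Am\'endola et al., 2018). So is every shape with distinct $a_g$ and $b=0$, as shown in Appendix A.4.

\begin{theorem}\label{th:het}
Let $z^0$ be nondegenerate, and let $\cU$ be a sufficiently small ball around it. Define $B_{N,\varepsilon}(V)$ as in Definition 1, for the estimation of $z\in\cU$ in the Euclidean norm. There are positive constants $c,C,\varepsilon_0$, depending on $z^0$ and $\cU$, such that for all $N\ge2$, $V\ge1$ and $0<\varepsilon\le\varepsilon_0$,
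\[
c\,V^{-C}\exp\{-CN\varepsilon^{6G-2}\}\le B_{N,\varepsilon}(V)\le C\exp\{-cN\varepsilon^{6G-2}\}.
\]
\end{theorem}

The leading Monte Carlo design of Langevin (2026) has two components with equal true variances that are estimated separately. Its threshold is of order $\eta^{-10}$ as the gap $\eta$ shrinks, against $\eta^{-6}$ when the variances are known. Theorem \ref{th:het} is local, since its estimator uses $\cU$ and $\varepsilon$. Excluding distant solutions of the moment equations can require more data (Hardt and Price, 2015).

\section{Application to Latent States in Panel Data}

Consider $n$ independent units observed for $T\ge2$ periods. In each period, unit $i$ independently enters state $g$ with probability $\pi_{ig}$, and its outcome is drawn from $f(\cdot|\theta_{ig})$. The vectors $\xi_i=(\pi_i,\theta_i)\in\cU(\xi^0)$ are fixed effects. For instance, patients may differ both in how often they are ill and in how much care they use when ill. The target is the average $\bar\xi=n^{-1}\sum_i\xi_i$.

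The states cannot be classified consistently, since each state generates only one observation. Averaging unit-level estimates reduces their variance but not their bias.

\begin{theorem}\label{th:panel}
Let Assumption 1 hold, let $\cU(\xi^0)\subset\Xi$, and write $N^*=N^*(\xi^0)$. The following statements hold for all $n\ge C$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $T\ge CN^*\log n$, and apply Algorithm 1 to each unit with $\cK=\cU(\xi^0)$. For all values of the fixed effects,
\[
\E\Big\|\frac1n\sum_i\hat\xi_i-\bar\xi\Big\|_{\xi^0}^2\le\frac{CN^*}{nT}.
\]
\item Suppose that $T\le cN^*\log n$. For every estimator $\check\xi$ based on the whole panel, there are fixed effects under which
\[
\mathbb P\big[\|\check\xi-\bar\xi\|_{\xi^0}\ge n^{-1/2+c}\big]\ge\tfrac14.
\]
\end{enumerate}
\end{theorem}

Part (ii) includes procedures that pool information across units, such as random effects and grouping methods. The required length of the panel grows only logarithmically with the number of units, but it is proportional to the threshold \eqref{eq:Nstar}.

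\section{Conclusion}

For one-parameter mixtures that satisfy Assumption 1, the explicit threshold $N^*(\xi)$ governs the least possible bias. Below it, no estimator with bounded relative mean squared error is nearly unbiased on a neighborhood of $\xi$. Above it, an efficient estimator has a bias that is exponentially small in $N/N^*$, and the exponent is optimal up to a constant factor. The same threshold determines how long a panel must be when every unit has its own mixture.

Several questions remain. The constants, including the admissible values of $\kappa$, are not explicit, and I have not evaluated the estimator numerically. For components with several parameters, the dependence on overlap is determined only in the setting of Theorem \ref{th:het}. Finally, $N^*$ is the threshold for the best estimator, and the MLE may need a larger sample.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
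Am\'endola, C., K. Ranestad, and B. Sturmfels (2018). Algebraic identifiability of Gaussian mixtures. \emph{International Mathematics Research Notices} 2018(21).

Batenkov, D., G. Goldman, and Y. Yomdin (2021). Super-resolution of near-colliding point sources. \emph{Information and Inference} 10.

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Annals of Statistics} 23.

Chernozhukov, V., I. Fern\'andez-Val, J. Hahn, and W. Newey (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81.

Derumigny, A. and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. \emph{Annals of Statistics} 51.

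Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies} 82.

Dhaene, G. and M. Weidner (2023). Approximate functional differencing. \emph{SERIEs} 14.

Doss, H. and J. Sethuraman (1989). The price of bias reduction when there is no unbiased estimate. \emph{Annals of Statistics} 17.

Doss, N., Y. Wu, P. Yang, and H. H. Zhou (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Annals of Statistics} 51.

Firth, D. (1993). Bias reduction of maximum likelihood estimates. \emph{Biometrika} 80.

Goldman, G., Y. Salman, and Y. Yomdin (2018). Geometry and singularities of Prony varieties. \emph{Methods and Applications of Analysis} 25.

Golub, G. H. (1973). Some modified matrix eigenvalue problems. \emph{SIAM Review} 15.

Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72.

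Hall, P. and M. A. Martin (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75.

Hardt, M. and E. Price (2015). Tight bounds for learning a mixture of two Gaussians. \emph{Proceedings of STOC}.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46.

Hirano, K. and J. R. Porter (2015). Location properties of point estimators in linear instrumental variables and related models. \emph{Econometric Reviews} 34.

Ho, N. and X. Nguyen (2016). On strong identifiability and convergence rates of parameter estimation in finite mixtures. \emph{Electronic Journal of Statistics} 10.

Jiao, J. and Y. Han (2020). Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Transactions on Information Theory} 66.

Kiefer, J. (1961). On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm. \emph{Pacific Journal of Mathematics} 11.

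Langevin, R. (2026). Bias-reduced estimation of finite mixtures: An application to latent group structures in panel data. arXiv:2601.20197.

Liu, R. C. and L. D. Brown (1993). Nonexistence of informative unbiased estimators in singular problems. \emph{Annals of Statistics} 21.

Nguyen, H., D. Le, A. Rinaldo, and N. Ho (2026). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.

Shafarevich, I. R. (2013). \emph{Basic Algebraic Geometry 1} (3rd ed.). Springer.

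Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48.

Yakowitz, S. J. and J. D. Spragins (1968). On the identifiability of finite mixtures. \emph{Annals of Mathematical Statistics} 39.\par}

\appendix
\section{Appendix -- Proofs}

The supporting Lemmas S.1--S.4 are proved at the end and do not rely on the theorems. I write $\mu_\xi$ for the mixing measure, $P(x):=\prod_g(x-\theta_g)$, and $\delta(\xi,\xi')$ for the Kolmogorov distance between two mixture distributions. Two classical results are used.

\emph{The two-constants theorem} (Ransford, 1995, Section 4.3). Let $\Omega$ be a connected Riemann surface, and fix a nondegenerate arc and a compact set in $\Omega$. There is a $\lambda\in(0,1]$ such that every holomorphic function bounded by $M$ on $\Omega$, and by $b\le M$ on the arc, is bounded by $b^\lambda M^{1-\lambda}$ on the compact set. The statement for surfaces follows from the planar one along a finite chain of discs.

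\emph{Kiefer's (1961) inequality.} The Kolmogorov distance between a distribution on $\R^p$ and the empirical distribution of $N$ draws exceeds $x$ with probability at most $C_pe^{-c_pNx^2}$.

\subsection{Theorem \ref{th:main}}
\begin{proof}
Write $\xi=\xi^0$, $\rho=\rho(\xi)$ and $\tau=N\rho^2$. For large $\tau$, the upper bound follows from Theorem \ref{th:est} with $\cK=\cU(\xi)$, since the mean squared error is then at most one. For bounded $\tau$, use the constant estimator $\xi$.

For the lower bound, let $c_0$ and $r_0\ge1$ be the constants of Lemma S.4, and set $R_0=8Gr_0$.

\emph{Step 1: a curve of mixtures.} Let $w_j=\sqrt{\pi_j}$, $v_j=1/(\sqrt{\pi_j}P'(\theta_j))$ and $\alpha_j=v_j^2=d_j/\rho_j$. For $|s|\le r_0$, put $M_s=\operatorname{diag}(\theta)+s\rho\,vv^\top$. Partial fractions give $\sum_jw_jv_j/(x-\theta_j)=1/P(x)$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:res}
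w^\top(xI-M_s)^{-1}w=\sum_j\frac{\pi_j}{x-\theta_j}+\frac{s\rho}{P(x)^2\big(1-s\rho\sum_j\alpha_j/(x-\theta_j)\big)}.
\end{equation}
For real $s$, this is the Stieltjes transform of a probability measure $\mu_s$ on the eigenvalues of $M_s$. The last term is $s\rho x^{-2G}(1+O(1/x))$ at infinity. Hence $\mu_s$ and $\mu_\xi$ have the same moments up to order $2G-2$, and their next moments differ by $s\rho$. By Lemma S.3(iv), $\mu_s$ has a parameter $\xi_s\in\cU(\xi)$ whenever $s$ is real and $|s|\le c_2$.

\emph{Step 2: expectations along the curve.} Let $\Gamma$ be the circle concentric with $\cD$ and of radius $R/2$. On $\Gamma$ we have $|x-\theta_j|\ge R/4$. Also $|s|\rho\sum_j\alpha_j\le r_0G|\Theta|\le R/8$. The eigenvalues of $M_s$ therefore lie inside $\Gamma$, and the last term of \eqref{eq:res} is at most $C\rho$ in modulus on $\Gamma$. Define
\[
f_s(y):=\frac1{2\pi\mathrm i}\oint_\Gamma f(y|x)\,w^\top(xI-M_s)^{-1}w\,dx.
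\]
This function is holomorphic in $s$, equals $f(y|\xi_s)$ for real $|s|\le c_2$, and satisfies $|f_s-f_0|\le C\rho\bar f$. It integrates to one, because $\int f(y|x)\,d\upsilon=1$ throughout $\cD$ by analytic continuation. Thus
\[
\int|f_s|^2/f_0\,d\upsilon=1+\int|f_s-f_0|^2/f_0\,d\upsilon\le1+C\rho^2.
\]
Choose $g$ with $\rho_g=\rho$, and let $\E_\xi\|\hat\xi-\xi\|_\xi^2\le V$. The functions
\[
F(s):=\int\frac{\hat\theta_g-\theta_g}{d_g}\prod_if_s(y_i)\,d\upsilon^N,\qquad H(s):=\int\frac{\hat\pi_g}{\pi_g}\prod_if_s(y_i)\,d\upsilon^N
\]
are holomorphic on $|s|<r_0$. By the Cauchy--Schwarz inequality, they are bounded by $M:=2\sqrt Ve^{C\tau}$.

\emph{Step 3: the parameters along the curve.} Write $x=\theta_g+d_gX$, $X_j=(\theta_j-\theta_g)/d_g$ and $\beta_j=\rho\alpha_j/d_g$. Then $X_g=0$ and $\beta_g=1$. For $j\ne g$ we have $|X_j|\ge1$ and $0<\beta_j\le d_j/d_g\le|X_j|$. By \eqref{eq:res}, for small real $X\neq0$, the point $x$ is an atom of $\mu_s$ when
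\[
s=S(X):=\Big(\sum_j\frac{\beta_j}{X-X_j}\Big)^{-1}=\frac{Xp(X)}{r(X)},
\]
where
\[
p(X)=\prod_{j\ne g}\Big(1-\frac X{X_j}\Big),\qquad r(X)=p(X)-X\sum_{j\ne g}\frac{\beta_j}{X_j}\prod_{k\ne j,g}\Big(1-\frac X{X_k}\Big).
\]
These polynomials have degree less than $G$, coefficients bounded by $G2^G$, and $p(0)=r(0)=1$. The function $1/S$ has positive residues, so it vanishes between $0$ and the nearest $X_j$, which is $1$ or $-1$. Hence $r$ has a zero in $[-1,1]$.

The weight of the atom is the residue of \eqref{eq:res}. We have $P(x)^2=d_g^2D_g^2X^2p(X)^2$ and $\sum_j\alpha_j/(x-\theta_j)^2=S'/(\rho d_gS^2)$. The residue is therefore
\[
\frac1{P(x)^2\sum_j\alpha_j/(x-\theta_j)^2}=\frac{\pi_g}{\omega(X)},\qquad \omega:=r^2S'=(Xp)'r-Xpr'.
\]
For real $|X|\le c_0$ we have $|S(X)|\le c_2$ and $|x-\theta_g|\le d_g/4$. Thus $x$ is the $g$th atom of $\xi_{S(X)}\in\cU(\xi)$. It follows that $F(S(X))-X$ and $H(S(X))-1/\omega(X)$ are two coordinates of the relative bias at $\xi_{S(X)}$. By Lemma S.4, one of them is at least $M^{-C_0}$ in modulus for some such $X$. This is the stated lower bound.
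\end{proof}

\subsection{Theorem \ref{th:est}}
\begin{proof}
Let $\rho=\rho(\xi)$ and $\tau=N\rho^2$. Let $\|\cdot\|$ be the Euclidean norm if $\cK=\Xi$, and $\|\cdot\|_{\xi^0}$ if $\cK=\cU(\xi^0)$. Consider one of the two corrected estimates, denoted $\hat\xi_1$. Write $\tilde\rho=\rho(\tilde\xi)$, $\delta=\delta(\xi,\tilde\xi)$ and $t_\xi=\Lambda_\xi\varphi_\xi$.

The distance $\delta$ is at most twice the empirical Kolmogorov error plus $N^{-1/2}$. Kiefer's inequality gives a constant $c_3>0$ with
\begin{equation}\label{eq:dkw}
\E\exp(c_3N\delta^2)\le C.
\end{equation}

Condition on $\tilde\xi$. With $\Psi_{\tilde\xi}$ and $c_1$ from Lemma S.3(ii), apply Lemma S.1 to
\[
W_i=\frac{t_{\tilde\xi}(y_i)}{c_1\tilde\rho},\qquad \Psi(m)=\frac{\Psi_{\tilde\xi}(c_1\tilde\rho\,m)}{2c_1\tilde\rho}.
\]
By Lemma S.3(i), we may take $\sigma^2=C/\tilde\rho^2$, and $m=\E W_i$ satisfies $|m|\le C\delta/\tilde\rho$. Since $K\le\kappa N\tilde\rho^2$, the condition on $K$ holds for small $\kappa$. By construction,
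\[
\hat\xi_1=\tilde\xi+2c_1\tilde\rho\,\Lambda_{\tilde\xi}^{-1}\hat\Psi.
\]
The diagonal entries of $\tilde\rho\Lambda_{\tilde\xi}^{-1}$ are at most the corresponding $\tilde\pi_g$ and $\tilde d_g$. Hence $\|\hat\xi_1-\xi\|\le C(1+|\hat\Psi|)$ for either choice of norm. Lemma S.1(i) gives
\[
\E\big[\|\hat\xi_1-\xi\|^2\,\big|\,\tilde\xi\big]\le C\exp(C\kappa N\delta^2).
\]
Take $\kappa$ so small that $C\kappa\le c_3/2$. For a small constant $c_4$, \eqref{eq:dkw} shows that the event $\delta>c_4\rho$ contributes at most $Ce^{-c\tau}$ to both the bias and the mean squared error.

Now let $\delta\le c_4\rho$. Apply Lemma S.3(iii), first at $\xi$ and then at $\tilde\xi$. It gives $\rho/2\le\tilde\rho\le2\rho$ and $|\Lambda_{\tilde\xi}(\xi-\tilde\xi)|\le c_1\tilde\rho/2$. Also $|m|\le1/4$. By Lemma S.3(ii),
\[
\Lambda_{\tilde\xi}(\hat\xi_1-\xi)=2c_1\tilde\rho\,\big(\hat\Psi-\Psi(m)\big).
\]
Lemma S.1(ii) bounds the conditional bias of $\hat\xi_1$ by $C2^{-K}\le Ce^{-c\tau}$, and its conditional variance by $C/(1+\tau)$. This proves \eqref{eq:upper} in both norms.

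Finally, let $\tau\to\infty$. Then $\delta/\rho=O_p(\tau^{-1/2})$, and Lemma S.1(ii) gives
\[
\sqrt N\Lambda_{\tilde\xi}(\hat\xi_1-\xi)=(I+o_p(1))\frac{\sqrt N}{N_2}\sum_i\big(t_{\tilde\xi}(y_i)-\E_\xi t_{\tilde\xi}\big)+O_p\big(\sqrt\tau e^{-c\tau}+\tau^{-1/2}\big),
\]
where the sum is over the second part and the expectation holds $\tilde\xi$ fixed. By Lemma S.3(iii) and the conditional Chebyshev inequality, we may replace $t_{\tilde\xi}$ by $t_\xi$ and $\Lambda_{\tilde\xi}$ by $\Lambda_\xi$. Averaging the two estimates gives \eqref{eq:eff}.
\end{proof}

\subsection{Theorem \ref{th:gen}}
\begin{proof}
In natural coordinates, write $f(y|\vartheta)=\exp(\vartheta^\top u(y))/Z(\vartheta)$.

(i) The previous proof uses only Kiefer's inequality, Lemma S.1, the upper bounds in Lemma S.3(i), and Lemma S.3(ii)--(iii). I verify the latter properties with $\Lambda_\xi=I$ and $\rho=1$.

The scores are continuous in $\xi$ and bounded on $\cK$ by $C(1+|u(y)|)$. The same is true of $\varphi_\xi$, which gives the second-moment bound and the continuity in mean square. Because the natural parameter space is open, $\xi'\mapsto\int\varphi_\xi f(y|\xi')\,d\upsilon$ is holomorphic and bounded on a complex ball of fixed radius around each point of $\cK$. Its derivative at $\xi$ is the identity, so the contraction argument of Lemma S.3 gives (ii).

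It remains to show that $|\xi'-\xi|\le C\delta(\xi,\xi')$ on $\cK$. Otherwise there is a sequence of pairs with $\delta/|\xi'-\xi|\to0$. Along a subsequence, both members converge, and their limits coincide by injectivity. The distribution function then has zero derivative in a limiting direction of $\xi'-\xi$. The score vanishes in that direction, which contradicts the nonsingularity of $\mathcal I$.

(ii) Let $\iota$ exchange the two labels. Set $\xi_s=(1-s)\xi^0+s\,\iota\xi^0$ in the weights and natural parameters, so that $\xi_{1-s}=\iota\xi_s$. Choose a thin rectangle $\Omega=\{0<\operatorname{Re}s<1,\ |\operatorname{Im}s|<c\}$ on which $\psi(\xi_s)$ is holomorphic and bounded and the normalizing constants stay away from zero. For $s\in\Omega$,
\[
\big|\exp\{((1-s)\vartheta_1+s\vartheta_2)^\top u\}\big|\le\exp(\vartheta_1^\top u)+\exp(\vartheta_2^\top u).
\]
Hence $|f(y|\xi_s)|\le Cf(y|\xi^0)$. The function $F(s)=\int\hat\psi\prod_if(y_i|\xi_s)\,d\upsilon^N$ is therefore holomorphic, and $|F(s)-\psi(\xi_s)|\le M:=Ve^{CN}$ on $\Omega$.

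Let $b$ be the worst-case bias, which we may assume is at most one. It bounds $|F(s)-\psi(\xi_s)|$ on a real interval $(0,2s_0)$. Take $s_0$ small enough that $\psi(\xi_{s_0})\ne\psi(\xi_{1-s_0})$. Since $F(s_0)=F(1-s_0)$, the two-constants theorem gives
\[
0<|\psi(\xi_{s_0})-\psi(\xi_{1-s_0})|\le b+b^\lambda M^{1-\lambda}\le2b^\lambda M.
\]
Solving for $b$ completes the proof.
\end{proof}

\subsection{Theorem \ref{th:het}}
\begin{proof}
Let $d=3G-1$ and $\tau=N\varepsilon^{2d}$. At $b=0$, the derivatives of $m_k$ with respect to $(\pi_g,a_g,b_g)$ are the value and first two derivatives of $x^k$ at $a_g$, multiplied by $1$, $\pi_g$ and $\pi_g/2$. If the $a_g$ are distinct, Hermite interpolation shows that the Jacobian of $(m_0,\dots,m_d)$ with unconstrained weights is nonsingular. Restricting to $m_0=1$ shows that such shapes are nondegenerate.

\emph{Upper bound.} The Hermite polynomials satisfy $\E_z[\mathrm{He}_k(y)]=\varepsilon^km_k(z)$. The map $(m_1,\dots,m_d)$ has a holomorphic inverse on a ball of some radius $c$ around its value at $z^0$, with values within distance one of $z^0$. Apply Lemma S.1 to this inverse, recentered and rescaled, with
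\[
W_i=c^{-1}\big(\varepsilon^{-k}\mathrm{He}_k(y_i)-m_k(z^0)\big)_{1\le k\le d},\qquad \sigma^2=C\varepsilon^{-2d},\qquad K=\lfloor\kappa\tau\rfloor.
\]
If $\cU$ is small, $|\E_zW_i|\le1/4$ on $\cU$. The bias is at most $Ce^{-c\tau}$, and the mean squared error is at most one for large $\tau$. For bounded $\tau$, use the constant estimator.

\emph{Lower bound, Step 1: a path that exchanges two labels.} Let $\Pi=(m_1,\dots,m_{d-1}):\C^d\to\C^{d-1}$, and let $\iota$ exchange labels 1 and 2. I claim that, outside a proper algebraic subset, $z$ and $\iota z$ lie on the same irreducible component of a fiber of $\Pi$.

For $t\ne0$, change coordinates by
\[
a_{1,2}=\bar a\pm t,\qquad b_{1,2}=\bar b\pm\gamma t,\qquad \pi_{1,2}=(\bar\pi\pm\zeta/t)/2,
\]
and let $w$ collect all free coordinates other than $t$. Then $\iota$ is the map $t\mapsto-t$, and $\Pi$ is a polynomial in $(t^2,w)$. At $t=0$, the pair contributes $\bar\pi+\zeta(\partial_{\bar a}+\gamma\partial_{\bar b})$ applied to the moments of one component, where $\partial_{\bar b}=\partial_{\bar a}^2/2$.

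Take $\zeta\gamma\ne0$, all variance coordinates equal to zero, and $\bar a,a_3,\dots,a_G$ distinct. The derivatives with respect to $(\bar\pi,\zeta,\gamma,\bar a,\bar b)$ span the derivatives of orders $0$ to $4$ at $\bar a$. With the other components, this gives $5+3(G-2)=d$ Hermite conditions on polynomials of degree less than $d$. Hence $\partial\Pi/\partial w$ is nonsingular there.

By the implicit function theorem, the nearby fibers are discs of the form $w=w(t^2)$. Such a disc stays connected after the point $t=0$ is removed. So $z$ and $\iota z$ lie on the same irreducible component for all $z$ in a nonempty open subset of $\C^d$.

To extend this to general $z$, factor $\Pi$ through the algebraic closure of $\C(\Pi)$ in $\C(z)$. This writes $\Pi$ as a rational map $\Pi_0$ followed by a generically finite map. The general fibers of $\Pi_0$ are irreducible. This is Bertini's first theorem: a dominant map of irreducible complex varieties has irreducible general fibers if the function field of the target is algebraically closed in that of the source (Shafarevich, 2013, Chapter 2, Section 6.3). The map $\Pi_0$ is constant on each component of a general fiber of $\Pi$. Hence $\Pi_0(z)=\Pi_0(\iota z)$ on an open set, and therefore identically. This proves the claim.

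\emph{Step 2: propagation.} A proper algebraic subset contains no real open set. We can therefore choose a nondegenerate $z^1$ in the interior of $\cU$ that satisfies the claim and has $a_1\ne a_2$. Both $z^1$ and $\iota z^1$ are smooth points of their fiber, which contains a real arc in $\cU$ through $z^1$. The smooth part of an irreducible complex curve is connected. Choose a relatively compact connected open subset $\Omega$ of it that contains both points.

Let $\phi$ be the standard normal density and $f_z$ the mixture density with shape $z$. Uniformly in $z\in\Omega$, the ratio $f_z/\phi$ is holomorphic in $\varepsilon$ on a small disc and bounded by $Ce^{y^2/20}$. Its Taylor coefficients are $m_k(z)\mathrm{He}_k(y)/k!$, and those with $k<d$ are constant on $\Omega$. For small real $\varepsilon$, the Schwarz lemma gives
\[
|f_z-f_{z^1}|\le C\varepsilon^d\phi(y)e^{y^2/20},
\]
while $f_{z^1}\ge c\,\phi(y)e^{-y^2/20}$. Since $\int f_z=1$, it follows that $\int|f_z|^2/f_{z^1}\le1+C\varepsilon^{2d}$.

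Thus $F(z)=\int\hat a_1\prod_if_z(y_i)\,dy_1\cdots dy_N$ is holomorphic on $\Omega$ and bounded by $C\sqrt Ve^{C\tau}$. It takes the same value at $z^1$ and $\iota z^1$, whereas the coordinate $a_1$ does not. Apply the two-constants theorem to $F-a_1$, as in Appendix A.3.
\end{proof}

\subsection{Theorem \ref{th:panel}}
\begin{proof}
Let $\tau=T/N^*$. By Theorem \ref{th:est} and independence across units, the mean squared error in (i) is at most $C/(n\tau)+Ce^{-c\tau}$. This is at most $C/(n\tau)$ when $\tau\ge C\log n$.

For (ii), let $\cU=\cU(\xi^0)$, let $Q_\xi$ be the law of one unit's $T$ observations, and write $Q_0=Q_{\xi^0}$. The map $\xi\mapsto dQ_\xi/dQ_0$ is continuous into $L^2(Q_0)$ by Assumption 1(i). In the space of continuous functions on $\cU$, consider the open convex set
\[
\mathcal A=\Big\{\xi\mapsto\int h\,dQ_\xi+e(\xi):\ \|h\|_{L^2(Q_0)}<\sqrt n,\ \|e\|_\infty<1\Big\}.
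\]
Let $\epsilon=n^{-1/2+\gamma}$, and suppose that $\tau\le\gamma\log n$. If all $2G$ relative coordinates of $\xi-\xi^0$ belonged to $\epsilon\mathcal A$, there would be an estimator with bias at most $\epsilon$ and mean squared error at most $2Gn^{2\gamma}$ at $\xi^0$. Theorem \ref{th:main} would give $n^{-1/2+\gamma}\ge cn^{-C\gamma}$. This is false for a small constant $\gamma$ and large $n$. So some relative coordinate $\psi$ lies outside $\epsilon\mathcal A$.

By the Hahn--Banach theorem, there is a signed measure $\nu=\nu_+-\nu_-$ on $\cU$ such that
\[
\int\psi\,d\nu\ge\epsilon,\qquad |\nu|(\cU)+\sqrt n\,\Big\|\int\frac{dQ_\xi}{dQ_0}\,d\nu(\xi)\Big\|_{L^2(Q_0)}=1.
\]
Complete each of $\nu_+/2$ and $\nu_-/2$ to a probability measure by placing the remaining mass at $\xi^0$. Draw the $\xi_i$ independently from one of these two priors. Since $\psi(\xi^0)=0$, the prior means of $\psi$ differ by at least $\epsilon/2$.

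Both marginal laws of a unit are at least $Q_0/2$. Their difference has a density with respect to $Q_0$ whose $L^2$ norm is at most $1/(2\sqrt n)$. Their $\chi^2$ divergence is therefore at most $1/(2n)$. The total variation distance between the two laws of the panel is at most $\frac12(e^{1/2}-1)^{1/2}<0.41$.

Under either prior, $n^{-1}\sum_i\psi(\xi_i)$ is within $\epsilon/8$ of its mean with probability $1-O(n^{-2\gamma})$. An estimate with error below $\epsilon/8$ then identifies the prior. Under one of the priors, the error is thus at least $\epsilon/8$ with probability at least $(1-0.41)/2-O(n^{-2\gamma})$. This exceeds $1/4$ for large $n$, so the same holds for some fixed effects. Take $c=\gamma/2$.
\end{proof}

\subsection{Lemma S.1}
\textit{Let $\Psi$ be a holomorphic map on the unit ball of $\C^d$, with values in $\C^d$, real on $\R^d$, and with $|\Psi|\le1$. Let $W_1,\dots,W_n\in\R^d$ be independent and identically distributed, with mean $m$ and $\E|W_i-m|^2\le\sigma^2$, where $\sigma\ge1$. Let $\Psi_K$ be the Taylor polynomial of degree $K$ at zero, and let $\hat\Psi$ estimate $\Psi_K(m)$ term by term with $U$-statistics. There are constants depending only on $d$ such that, if $K\le cn/\sigma^2$:
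\begin{enumerate}[label=(\roman*)]
\item $\E|\hat\Psi|^2\le C\exp(16K|m|^2)$.
\item If $|m|\le1/4$, then $|\E\hat\Psi-\Psi(m)|\le2^{-K}$ and $\E|\hat\Psi-\E\hat\Psi|^2\le C\min(1,\sigma^2/n)$. Moreover, $\hat\Psi-\E\hat\Psi=A(\bar W-m)+e$, where $A=D\Psi(0)+O(|m|+2^{-K})$ and $\E|e|^2\le C\sigma^4/n^2$.
\end{enumerate}}

\begin{proof}
By Cauchy's inequality, the homogeneous term of degree $k$ in $\Psi(x)$ is at most $|x|^k$ in norm. Hence $|\Psi-\Psi_K|\le2^{-K}$ on $|x|\le1/2$, and
\[
M:=\sup_{|x-m|\le1/4}|\Psi_K(x)|\le2\max(1,4|m|)^K\le2\exp(8K|m|^2).
\]
The statistic $\hat\Psi$ is the unique symmetric function, affine in each $W_i$, that equals $\Psi_K(x)$ when all $W_i=x$. We can therefore expand it around $m$:
\[
\hat\Psi=\Psi_K(m)+\sum_{j=1}^K\binom nj^{-1}\sum_{i_1<\dots<i_j}\frac{D^j\Psi_K(m)}{j!}(W_{i_1}-m,\dots,W_{i_j}-m).
\]
The summands are centered and uncorrelated. The entries of $D^j\Psi_K(m)/j!$ are at most $MC^j$, and $\binom nj\ge(n/j)^j$. The term of order $j$ thus has second moment at most $M^2(aj)^j$, with $a=C\sigma^2/n$.

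Choose $c$ so that $aK\le1/2$ and $K\le n$. Then $\sum_{j=1}^K(aj)^j\le C\min(1,a)$ and $\sum_{j=2}^K(aj)^j\le Ca^2$. Finally, $A=D\Psi_K(m)$, and its stated form follows from Cauchy's inequality.
\end{proof}

\subsection{Lemma S.2}
\textit{Let Assumption 1 hold. For $\xi,\xi'\in\Xi$ and every bounded holomorphic $h$ on $\cD$,
\[
\Big|\int h\,d(\mu_{\xi'}-\mu_\xi)\Big|\le C\,\delta(\xi,\xi')\sup_\cD|h|.
\]}

\begin{proof}
For $\mathbf x=(x_0,\dots,x_{2G-1})\in\Theta^{2G}$, let $h[x_0,\dots,x_k]$ denote the divided difference, with repeated nodes allowed. By Cauchy's formula, it is continuous in $\mathbf x$ and bounded by $C\sup_\cD|h|$. Set
\[
e_k(y;\mathbf x):=f(y|\cdot)[x_0,\dots,x_k],\qquad 0\le k<2G.
\]
Then $|e_k|\le C\bar f$, and the $e_k$ are linearly independent by Assumption 1(ii). The function
\[
(\mathbf u,\mathbf x)\mapsto\sup_y\Big|\int_{(-\infty,y]}\sum_ku_ke_k\,d\upsilon\Big|
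\]
is continuous and positive on the compact set $\{|\mathbf u|=1\}\times\Theta^{2G}$. By homogeneity, it is at least $c|\mathbf u|$ for all $\mathbf u$.

Let $\mathbf x$ list the atoms of both measures. Newton's interpolation formula gives $\int h\,d(\mu_{\xi'}-\mu_\xi)=\sum_ku_kh[x_0,\dots,x_k]$, with $\mathbf u$ independent of $h$. Taking $h=f(y|\cdot)$ shows that $|\mathbf u|\le C\delta$, and the claim follows.
\end{proof}

\subsection{Lemma S.3}
\textit{Let Assumption 1 hold. For $\xi,\xi'\in\Xi$, write $\rho=\rho(\xi)$, $\delta=\delta(\xi,\xi')$ and $t_\xi=\Lambda_\xi\varphi_\xi$. Let $v$ range over the complex vectors for which the weight coordinates of $\Lambda_\xi^{-1}v$ sum to zero.
\begin{enumerate}[label=(\roman*)]
\item $\E_{\xi'}|t_\xi|^2\le C$ and $|\E_{\xi'}t_\xi|\le C\delta$. Under $\xi$, each $\theta$-coordinate of $t_\xi$ has variance at least $c$.
\item The map $v\mapsto\int t_\xi f(y|\xi+\Lambda_\xi^{-1}v)\,d\upsilon$ has a holomorphic local inverse $\Psi_\xi$ on $|m|<c_1\rho$. It satisfies $|\Psi_\xi(m)|\le2|m|$ and $D\Psi_\xi(0)=I$, and it recovers every $v$ with $|v|\le c_1\rho/2$.
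\item If $\delta\le c\rho$, then $|\Lambda_\xi(\xi'-\xi)|\le C\delta$. In that case, $\rho(\xi')/\rho$ and the diagonal entries of $\Lambda_{\xi'}\Lambda_\xi^{-1}$ are $1+O(\delta/\rho)$. Also, $\E_\xi|t_{\xi'}-t_\xi|^2\to0$ uniformly as $\delta/\rho\to0$.
\item There is a $c_2\in(0,1)$, depending only on $G$, with the following property. Suppose that a probability measure on $\R$ with at most $G$ atoms has the moments of $\mu_\xi$ up to order $2G-2$, and that its next moment differs by at most $c_2\rho$. Then its parameter lies in $\cU(\xi)$.
\end{enumerate}}

\begin{proof}
\emph{Step 1: the influence function.} Let $\ell_g=\sum_{j\ne g}(\theta_g-\theta_j)^{-1}$, and consider the $2G$ Hermite interpolation polynomials
\[
q_g^\pi(x)=d_g\{1-2\ell_g(x-\theta_g)\}\prod_{j\ne g}(x-\theta_j)^2,\qquad q_g^\theta(x)=(x-\theta_g)\prod_{j\ne g}(x-\theta_j)^2.
\]
They form a basis of the polynomials of degree less than $2G$. Their coefficients are bounded because $d_g|\ell_g|\le G$, and their coefficients of $x^{2G-1}$ are at most $2G$ in modulus. Their values and first derivatives at the atoms all vanish, except for $q_g^\pi(\theta_g)=d_gD_g^2$ and $(q_g^\theta)'(\theta_g)=D_g^2$. Hence the derivative of $\xi'\mapsto(\int q\,d\mu_{\xi'})_q$ at $\xi$ is $\Lambda_\xi$.

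Take $\mathbf x=(\theta_1,\theta_1,\dots,\theta_G,\theta_G)$ in the proof of Lemma S.2. The Gram matrix $(\int e_ke_l/f(\cdot|\xi)\,d\upsilon)_{k,l}$ is continuous and positive definite on the product of the closed simplex and $\Theta^G$. Its inverse is therefore bounded.

For each $q$, there is thus a unique $t=\sum_ku_ke_k/f(\cdot|\xi)$ such that $h(x):=\int t(y)f(y|x)\,d\upsilon$ has the same divided differences on $\mathbf x$ as $q^\circ:=q-\int q\,d\mu_\xi$. Moreover, $|\mathbf u|\le C$. The function $t$ has mean zero and lies in the span of the scores. The derivative of its expectation is the corresponding row of $\Lambda_\xi$. It is therefore the corresponding coordinate of $t_\xi$.

It follows that $|t_\xi|\le C\bar f/\underline f$ and $\sup_\cD|h|\le C$. Assumption 1(i) and Lemma S.2 give the two upper bounds in (i). Since $q_g^\theta$ is monic of degree $2G-1$, its $t$ satisfies $\int te_{2G-1}\,d\upsilon=1$. The Cauchy--Schwarz inequality gives the lower bound on the variance.

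\emph{Step 2: the quadratic remainder.} On the complex disc $|x-\theta_j|\le d_j$, we have $|x-\theta_k|\le2|\theta_j-\theta_k|$ for $k\ne j$. The two polynomials with $g=j$ are thus at most $Cd_jD_j^2$ on this disc. Those with $g\ne j$ are at most $Cd_j^2D_j^2/|\theta_j-\theta_g|\le Cd_jD_j^2$. These constants depend only on $G$.

Also, $h-q^\circ=P^2h_1$ with $h_1$ holomorphic. The maximum principle bounds $h_1$ on the disc of radius $R/2$ concentric with $\cD$. Hence, for $\chi=q$ or $\chi=h$,
\[
|\chi(x)-\chi(\theta_j)|\le C\rho_j/\pi_j\qquad\text{when }|x-\theta_j|\le d_j.
\]
Let $\xi''=\xi+\Lambda_\xi^{-1}v$ with $|v|\le\rho/2$. The relative changes in $\pi_j$ and $\theta_j$ are at most $|v|/\rho_j$. By Cauchy's inequality, $\pi_j''\chi(\theta_j'')$ differs from its linearization by at most $C\rho_j(|v|/\rho_j)^2\le C|v|^2/\rho$.

Consequently, both the map in (ii) and the polynomial map $v\mapsto(\int q\,d(\mu_{\xi''}-\mu_\xi))_q$ have the form $v+Q(v)$ with $|Q(v)|\le C|v|^2/\rho$. Both preserve the linear constraint on $v$. For the polynomial map, this follows from $\sum_gq_g^\pi/(d_gD_g^2)=1$.

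For small $c_1$, Cauchy's inequality gives $\|DQ\|\le1/2$ on $|v|\le2c_1\rho$. When $|m|<c_1\rho$, the map $v\mapsto m-Q(v)$ is a contraction of this ball. Its fixed point is holomorphic in $m$, real for real $m$, and of norm at most $2|m|$. This proves (ii), and the same statement for the polynomial map with a constant that depends only on $G$.

\emph{Step 3: identification.} Let $\mu'$ be a probability measure with at most $G$ atoms, and suppose that $m=(\int q\,d(\mu'-\mu_\xi))_q$ is smaller than a small multiple of $\rho$. Step 2 gives a real $\xi''$ with $|\Lambda_\xi(\xi''-\xi)|\le2|m|$ whose mixing measure has the moments of $\mu'$ up to order $2G-1$. A signed measure on at most $2G$ points is determined by these moments, so $\mu'=\mu_{\xi''}$. Since $\|\xi''-\xi\|_\xi\le2|m|/\rho\le1/4$, the atoms keep their order.

In (iv), $|m|\le(2G)^{3/2}c_2\rho$, which proves that part. In (iii), $|m|\le C\delta$ by Lemma S.2. This gives the first claim and shows that all weights and pairwise gaps change by factors $1+O(\delta/\rho)$. The coefficients of each $q$ then change by $O(\delta/\rho)$. By Step 1, $t$ is a continuous function of $(\pi,\theta)$ and these coefficients on a compact set, with values in $L^2(\bar f\,d\upsilon)$. Uniform continuity completes the proof.
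\end{proof}

\subsection{Lemma S.4}
\textit{Consider the polynomials $p,r$ of degree less than $G$, with coefficients bounded by $G2^G$, such that $p(0)=r(0)=1$ and $r$ has a zero in $[-1,1]$. Put $S=Xp/r$ and $\omega=(Xp)'r-Xpr'$. Fix $c_0\in(0,1/4]$, depending only on $G$, such that $r\omega\ne0$ and $|S|\le c_2$ on $|X|\le c_0$ for all such pairs. There are $r_0\ge1$ and $C_0$, depending only on $G$, with the following property. If $F$ and $H$ are holomorphic on $|s|<r_0$ and bounded by $M\ge2$, then
\[
\max_{-c_0\le X\le c_0}\ \max\Big\{|F(S(X))-X|,\ \Big|H(S(X))-\frac1{\omega(X)}\Big|\Big\}\ge M^{-C_0}.
\]}

\begin{proof}
Suppose that the claim fails with $r_0=C_0=k$ for every $k$. Denote the counterexamples by $(p_k,r_k,F_k,H_k,M_k)$. Along a subsequence, $p_k\to p$ and $r_k\to r$, and the limits satisfy the same conditions. Let $S$ and $\omega$ correspond to these limits, so that $S(0)=0$ and $S'(0)=\omega(0)=1$. Let $\Omega$ be the complement in $\C$ of the finitely many zeros of $r\omega$. It is connected and contains $[-c_0,c_0]$.

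On compact subsets of $\Omega$, we have $S_k\to S$ and $1/\omega_k\to1/\omega$ uniformly. On any relatively compact domain in $\Omega$, the functions $F_k\circ S_k-X$ and $H_k\circ S_k-1/\omega_k$ are therefore holomorphic for large $k$ and bounded by a constant times $M_k$. They are bounded by $M_k^{-k}$ on $[-c_0,c_0]$. Since $M_k\ge2$, the two-constants theorem shows that both tend to zero uniformly on compact subsets of $\Omega$.

The rational function $S$ is not constant, so $S(\Omega)$ omits only finitely many points. Take any circle centered at zero and contained in $S(\Omega)$. By Rouch\'e's theorem and compactness, there is a compact subset of $\Omega$ whose image under $S_k$ contains this circle for all large $k$. Hence $F_k$ and $H_k$ are uniformly bounded on the circle, and inside it by the maximum principle. The circle can be arbitrarily large. By Montel's theorem, a subsequence converges to entire functions $F$ and $H$ with
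\[
F(S(X))=X,\qquad H(S(X))=1/\omega(X),\qquad X\in\Omega.
\]
The first identity shows that $S$ is injective on $\Omega$, so it is a M\"obius transformation. Its inverse $F$ is entire, so $S$ is affine, and the normalization gives $S(X)=X$. Then $\omega=r^2S'=r^2$, and the second identity gives $Hr^2=1$ on $\C$. This is impossible because $r$ has a zero.
\end{proof}

\end{document}
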